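# Learning to Retain: How many followers must a guru lose?

Claude

*Autonomous unpublished manuscript*

In the Collaborative Discovery model of Ben-Sasson and Saig, a guru forecasts the attributes of a follower one by one, and he leaves if her forecasts stop impressing him. Ben-Sasson and Saig asked how many followers are lost by a guru who must first *learn* an unknown linear space $U\subseteq\mathbb F_2^n$ of small retention complexity. We answer this question in their setting, where the guru is unbounded and followers have zero memory span. There are three results.

First, consider their logarithmic scoring rule, spaces of dimension at most $k$, and followers whose initial retention $r_0\le k$ is at least the retention complexity. When $n/k\to\infty$ and $\log n=o(k)$, the worst-case loss is $2^{(k-r_0)/2\pm o(k)}$ followers. The lower bound holds even for retention complexity 1.

Second, in the same range and for constant $r_0$, we find the exponent of the loss for every *regular* symmetric scoring rule. It is always strictly between 0 and 1. Yet under a suitable prior, a guru who always reports her true belief loses at least $2^{k-o(k)}$ followers. Although the rules are proper, a learning guru gains exponentially by bluffing.

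Third, even when $U$ is given, it is NP-hard under randomized reductions to distinguish retention complexity 1 from $n^{1-\varepsilon}$ for the logarithmic rule.

## 1. Introduction

Every guru starts as a novice. She can learn her subject only from her followers, and they stay only if she appears to know it already. A new crowd-based service is in the same position. It needs long interactions in order to discover patterns, and it needs those patterns in order to sustain long interactions.

Ben-Sasson and Saig [BS17, BS19] measured the difficulty of keeping a follower by the *retention complexity* of the underlying distribution. They bounded this measure for linear spaces and showed that it can be constant in arbitrarily large dimension. Their guru knows the distribution in advance. Their first open question [BS17, Section 1.6] asks what happens without this assumption: if an unknown linear space has retention complexity $r$, and followers arrive with initial retention $2r$, say, how many of them does the guru lose while learning?

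We show that the answer is exponential, already for $r=1$, and we determine the exponent in terms of the dimension.

**Roadmap** Section 1.1 defines the learning problem, and Section 1.2 states the main bounds. Section 1.3 treats other scoring rules and truthful gurus, and Section 1.4 treats computation. Sections 1.5 and 1.6 cover related work and open questions.

### 1.1. The model

We use the Binary Attributes model of [BS17, Section 4]. Let $U\subseteq\mathbb F_2^n$ be a linear space with no constant coordinate. A follower has a uniformly random type $u\in U$, and a retention parameter that starts at $r_0$.

In each round the guru selects an undisclosed coordinate, announces a distribution $P$ on $\{0,1\}$, and sees the value $x$ of that coordinate. The follower has zero memory span, so his own belief is uniform. Under the rule $\mathcal S_{\rm bin}$ of [BS17], his retention parameter changes by $g(P(x))$, where

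$$g(p)=2\log p+1. \tag{1.1}$$

All logarithms are binary. A uniform forecast scores $-1$, a correct certain forecast scores $+1$, and a wrong certain forecast scores $-\infty$. The follower is *lost* as soon as his parameter is negative. He is *retained* if he completes all $n$ rounds without being lost.

For $S\subseteq[n]$ let $\operatorname{rk}(S)=\dim U|_S$, and call $S$ *dependent* if $\operatorname{rk}(S)<|S|$. A guru who knows $U$ and announces the true conditional distributions pays the *deficit*

$$f(S)=2\operatorname{rk}(S)-|S| \tag{1.2}$$

for disclosing $S$ [BS17, Lemma 4.1]. The retention complexity $r(U)$ is therefore the minimum, over orderings of $[n]$, of the largest deficit of a prefix.

**Definition 1.1** (Learning Cost)**.** *An $(n,k,r)$-space is a linear space $U\subseteq\mathbb F_2^n$ with no constant coordinate, $\dim U\le k$ and $r(U)\le r$. A learning guru knows the integers $1\le r\le r_0\le k\le n$, but not $U$, and meets an infinite sequence of independent followers, one at a time. The* learning cost *$L(n,k,r,r_0)$ is the least $\ell$ for which some guru, on every $(n,k,r)$-space, loses at most $\ell$ followers in total with probability at least $2/3$.*

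**Remark 1.1** (Modeling choices)**.** *The question in [BS17] is informal. In Definition 1.1 the guru is randomized, adaptive, unbounded in time and memory, and free to announce any distribution. Followers react to realized scores, as in the update rule [BS17, (1.1)].*

### 1.2. The cost of learning

Throughout the paper we write

$$\tau=1+\frac{k}{\log(n/k)}.$$

**Theorem 1.1** (Square-Root Law)**.** *There is a constant $C$ such that, for the rule $\mathcal S_{\rm bin}$, all $k\ge2$, all $1\le r\le r_0\le k$ and all $n\ge Ck$,*

$$\left\lfloor 2^{(k-r_0)/2-C\tau}\right\rfloor\;\le\;L(n,k,r,r_0)\;\le\;Cn^2\,2^{(k-r_0)/2}.$$

For example, with $n=k^2$, $r=1$ and $r_0=2$, the cost is $2^{k/2\pm o(k)}$, roughly the square root of the number of follower types. Taking $k$ to be a small constant fraction of $n$ gives a cost of $2^{\Omega(n)}$, even with $r=1$ and $r_0=\lfloor k/4\rfloor$.

The upper bound does not use the promise on $r(U)$ while learning. One may therefore suspect that the term $C\tau$ is an artifact of our proof. The next theorem shows that it has the right order.

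**Theorem 1.2** (The Value of Low Retention Complexity)**.** *For the rule $\mathcal S_{\rm bin}$ and sufficiently large $k$, suppose that $k^2\le n\le 2^{k^{1/3}}$, $1\le r\le k/(20\log n)$ and $r\le r_0\le k/2$. Then*

$$\log L(n,k,r,r_0)=\frac{k-r_0}{2}-\Theta\!\left(\frac{k}{\log n}\right).$$

### 1.3. Other scoring rules and truthful gurus

Could a different scoring rule make learning cheap? By [BS17, Theorem 1.1], analytic retentive rules are *symmetric*: they have the form $\mathcal S(P,Q,x)=s(P,x)-s(Q,x)-1$ for a proper scoring rule $s$. We consider symmetric rules that treat the two outcomes alike and reward a correct certain forecast.

**Definition 1.2** (Regular Rule)**.** *A symmetric rule on $\{0,1\}$ is* regular *if its score against a uniform belief is $g(P(x))$, where $g:[0,1]\to[-\infty,\infty)$ is finite on $(0,1]$, is differentiable at $1/2$, and satisfies $\lambda:=g(1)>0$.*

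For such a rule the deficit is $f(S)=(1+\lambda)\operatorname{rk}(S)-\lambda|S|$, and $r(U)$ and $L$ are defined as before. Let $h$ be the binary entropy function. Let $V(p)=p\,g(p)+(1-p)\,g(1-p)$ be the expected score of an accurate forecast, with the convention $0\cdot(-\infty)=0$. Define

$$\alpha=\inf\big\{\mathbb E[1-h(\mathbf p)]\;:\;\mathbb E[V(\mathbf p)]\ge0\big\}, \tag{1.3}$$

where $\mathbf p$ ranges over finitely supported random variables in $[1/2,1]$.

**Theorem 1.3** (The Exponent of a Rule)**.** *Fix a regular rule and $1\le r\le r_0$. Then $0<\alpha\le 1/(1+\lambda)$. If $k\to\infty$ with $n/k\to\infty$ and $\log n=o(k)$, then*

$$L(n,k,r,r_0)=2^{(\alpha+o(1))k}.$$

For $\mathcal S_{\rm bin}$ we have $V=1-2h$, so $\alpha=1/2$. For the scaled Brier rule $g(p)=1-8(1-p)^2$ we have $V(p)=2(2p-1)^2-1$. Since $1-h(p)$ is convex and increasing in $(2p-1)^2$, this gives $\alpha=1-h(1/2+1/\sqrt8)\approx0.399$.

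The gurus behind our upper bounds bluff: they express confidence in coin tosses. Some departure from honesty is unavoidable. Given a prior on $U$, call a guru *truthful* if each of her forecasts is the conditional distribution of the selected bit, given everything she has seen. She may still select coordinates as she pleases.

**Theorem 1.4** (The Price of Truthfulness)**.** *For every regular rule there is a constant $C$ with the following property. For all $k\ge2$ and $n\ge Ck$ there is a prior on $(n,k,1)$-spaces under which every truthful guru, with probability at least $1/2$, loses all of her first $\lfloor 2^{k-r_0-C\tau}/k\rfloor$ followers.*

In the range of Theorem 1.3, truthfulness thus costs an exponential factor under every regular rule. For $\mathcal S_{\rm bin}$ it at least squares the loss, up to a factor $2^{o(k)}$.

### 1.4. Computing retention complexity

The second open question of [BS17] concerns the computational cost of choosing the next coordinate. We always have $1\le r(U)\le n$, and this trivial estimate is nearly the best that can be computed efficiently.

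**Theorem 1.5** (Inapproximability)**.** *Fix $\varepsilon>0$ and the rule $\mathcal S_{\rm bin}$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm, given a generator matrix of a space $U\subseteq\mathbb F_2^n$ with no constant coordinate, distinguishes $r(U)=1$ from $r(U)\ge n^{1-\varepsilon}$.*

### 1.5. Related work

We know of no earlier bounds on the learning cost, or on the hardness of computing retention complexity. The closest learning models are those with a restricted focus of attention [BD98], including subspace learning from partial samples [GRES14]. There the number of visible attributes per sample is fixed. Here it depends on the learner's forecasts, and a lucky learner sees everything. Our hard instances hide low-dimensional subspaces among generic vectors, as in robust subspace recovery [HM13], where the obstacle studied is computational.

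Proper scoring rules are known to lose their incentive properties when forecasters compete for a prize [LW07, WFV+21]. Theorem 1.4 needs no competitor, because the incentive to misreport comes from the need for data. Our estimates of how long a follower stays use the standard exponential martingale and change of measure from large deviation theory [DZ98].

The proof of Theorem 1.2 uses an uncrossing argument from algorithms for directed pathwidth and submodular layouts [Nag12, KKK+16]; see also [KKT15, Lemmas 3 and 4]. In our application the function may be evaluated only where a follower can be led. Kashyap [Kas08] proved NP-hardness for trellis width, a different ordering parameter of linear codes.

### 1.6. Discussion of main contributions and future directions

Low retention complexity guarantees that a good ordering exists. Our results show that, in the worst case, it gives little help in finding one, whether from followers or from a generator matrix. Three questions remain.

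1. For $\mathcal S_{\rm bin}$, constant $r_0$ and unrestricted dimension, Theorem 1.1 places the cost between $2^{\Omega(n)}$ and $O(n^22^{n/4})$, because $\dim U\le(n+r)/2$. What is the right exponent in terms of $n$?
2. Theorem 1.4 is only a lower bound. Is the exponent 1 tight for truthful gurus?
3. Can the reduction in Theorem 1.5 be made deterministic?

## 2. Lower Bounds

In this section we prove the lower bounds in Theorems 1.1–1.3, and Theorem 1.4. The proof has three steps:

1. We construct a random space of retention complexity 1 in which any fixed set of $t$ coordinates, outside a short initial segment, is dependent with probability $O(2^{t-k})$.
2. We observe that the guru sees only fair coins there until she selects a dependent set.
3. We bound the number of fair coins that one follower will disclose.

### 2.1. Preliminaries and Notations

Fix a regular rule. Constants in this section depend only on the rule. Properness means that

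$$p\,g(q)+(1-p)\,g(1-q)\le V(p)\qquad\text{for all }p,q\in[0,1]. \tag{2.1}$$

Taking $p=1$ shows that $g\le\lambda$. Also $g(1/2)=-1$. The following claim is proved in Appendix A.

**Claim 2.1.** *We have $0<\alpha\le1/(1+\lambda)$, and there is $\theta>0$ such that*

$$\tfrac12\left(2^{\theta g(q)}+2^{\theta g(1-q)}\right)\le2^{-\alpha}\qquad\text{for all }q\in[0,1].$$

*For $\mathcal S_{\rm bin}$ one can take $\theta=\alpha=1/2$.*

### 2.2. Staircase Spaces

Let $k\ge2$, and let $n/k$ exceed a sufficiently large constant. Put $\sigma=\lambda/(1+\lambda)$, and fix $\eta\in(0,1)$ so small that $(e/(\sigma\eta))^{\eta}\le\sqrt2$. For a sufficiently large constant $B_0$, set

$$B=\left\lceil B_0+\frac{2k}{\eta\log(n/k)}\right\rceil,\qquad b=1+\lceil B/\sigma\rceil,\qquad m=n-b.$$

Then $b=O(\tau)$ and $m\ge n/2\ge k$. For $j\in[m]$ let

$$y_j=B+\sigma j,\qquad d_j=\min\{k-1,\lfloor y_j\rfloor\}.$$

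Choose independent vectors $v_1,\dots,v_m\in\mathbb F_2^{k-1}$, where $v_j$ is uniform among the nonzero vectors supported on the first $d_j$ entries. Independently, choose a uniform bijection $\pi:\{b+1,\dots,n\}\to[m]$. Define

$$U=\Big\{\big(\underbrace{z,\dots,z}_{b},\langle x,v_{\pi(b+1)}\rangle,\dots,\langle x,v_{\pi(n)}\rangle\big)\;:\;z\in\mathbb F_2,\ x\in\mathbb F_2^{k-1}\Big\}.$$

We call the last $m$ coordinates the *staircase coordinates*. Intuitively, the repeated bit earns enough credit to climb the staircase, provided that one knows the order of its steps.

**Lemma 2.1** (Staircases are Easy to Retain)**.** *Every such $U$ is an $(n,k,1)$-space.*

*Proof.* The dimension is at most $k$, and no coordinate is constant because each $v_j$ is nonzero. Disclose the repeated bit first. The deficit starts at 1 and falls to $1-\lambda(b-1)$. Then disclose the coordinates belonging to $v_1,v_2,\dots$ in this order. After $j$ of them the deficit is at most

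$$1-\lambda(b-1)+(1+\lambda)y_j-\lambda j=1-\lambda(b-1)+(1+\lambda)B\le1.\qquad\square$$

A *relation* is a nonempty set $J\subseteq[m]$ with $\sum_{j\in J}v_j=0$. It is *early* if $d_{\max J}<k-1$, and *late* otherwise. By exposing $v_{\max J}$ last, we see that for each fixed nonempty $J$,

$$\Pr[J\text{ is a relation}]\le2^{1-d_{\max J}}. \tag{2.2}$$

Let $\mathcal G$ be the event that every early relation $J$ has $|J|>\eta\,y_{\max J}$. We bound its probability by a Gilbert–Varshamov count. Since $j\le y_j/\sigma$, the number of subsets of $[j]$ of size at most $\eta y_j$ is at most

$$(\sigma\eta)^{-\eta y_j}(1+\sigma\eta)^j\le(e/(\sigma\eta))^{\eta y_j}\le2^{y_j/2}.$$

By (2.2), $\mathcal G$ fails with probability at most $\sum_{j\ge1}2^{y_j/2}\,2^{2-y_j}$. This is at most $1/2$ when $B_0$ is large. **Our prior $\mu$ is the distribution of $U$ conditioned on $\mathcal G$.** Under $\mu$, the bijection $\pi$ is still uniform and independent of the vectors.

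**Lemma 2.2** (Staircases Look Generic)**.** *For every fixed set $Q$ of staircase coordinates,*

$$\Pr_{U\sim\mu}[Q\text{ is dependent}]\le2^{|Q|-k+4}.$$

*Proof.* We may assume $t=|Q|\le k$. The set $Q$ is dependent exactly when $\pi(Q)$ contains a relation. By (2.2), it contains a late relation with probability at most $2\cdot2^t\cdot2^{2-k}$. The first factor accounts for conditioning on $\mathcal G$.

If $\pi(Q)$ contains an early relation with maximum $j$, then it contains a subset of $[j]$ of size greater than $\eta y_j$. A given set of size $w$ lies in $\pi(Q)$ with probability at most $(k/m)^w$. For large $n/k$, this event therefore has probability at most

$$2^j(2k/n)^{\eta y_j}\le\big(2^{1+1/(\sigma\eta)}\,k/n\big)^{\eta y_j}\le(k/n)^{\eta y_j/2}.$$

We may also assume $(k/n)^{\eta\sigma/2}\le1/2$. Summing over $j\ge1$ then gives at most $(k/n)^{\eta B/2}\le2^{-k}$. The total is at most $2^{t-k+3}+2^{-k}\le 2^{t-k+4}$. $\square$

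### 2.3. Arbitrary Gurus

Fix a guru and draw $U\sim\mu$. In the *real run*, followers are drawn from $U$. In the *ideal run*, each follower has one uniform bit repeated on the first $b$ coordinates, and independent uniform bits elsewhere. The guru's strategy is extended arbitrarily to histories that cannot occur in the real run. The ideal run is independent of $U$.

A *dependent selection* occurs when the guru selects a staircase coordinate and the staircase coordinates selected for the current follower now form a dependent set of $U$.

**Claim 2.2.** *The two runs can be coupled so that they agree up to and including the first dependent selection.*

*Proof.* Fix $U$, and use the same coins for the guru and the same repeated bits in both runs. While the selected staircase coordinates are independent, the newly selected bit is uniform given the past, in either run. We can therefore give it the same value in both. $\square$

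Put $R=r_0+\lambda b$. This bounds the initial retention plus everything that can be earned on the repeated bit.

**Lemma 2.3.** *For $U\sim\mu$, the probability that the guru retains any of her first $N$ followers is $O(N\,2^{\theta R-\alpha k})$.*

*Proof.* Consider one follower in the ideal run. Let $Q$ be the set of staircase coordinates selected for him, and let $T=|Q|$. Let $Z_t$ be the total score of his first $\min(t,T)$ staircase rounds. Each staircase bit is uniform given the past and the forecast. By Claim 2.1, the process

$$2^{\theta Z_t+\alpha\min(t,T)}$$

is a nonnegative supermartingale starting at 1. If $T>t$, then the follower was present at the $(t+1)$st staircase selection, so $Z_t\ge-R$. Markov's inequality gives

$$\Pr[T>t]\le2^{\theta R-\alpha t}.$$

The set $Q$ is independent of $U$. By Lemma 2.2, given $Q\neq\emptyset$, it is dependent with probability at most $2^{\min(T,k)-k+4}$. Hence

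$$\Pr[Q\text{ is dependent}]\le\sum_{t=0}^{k-1}\Pr[T>t]\,2^{t-k+5}\le2^{\theta R-k+5}\sum_{t=0}^{k-1}2^{(1-\alpha)t}=O(2^{\theta R-\alpha k}),$$

where the last step uses $\alpha<1$.

Retaining a follower requires a dependent selection, because the $m\ge k$ staircase coordinates have rank at most $k-1$. Claim 2.2 and a union bound over $N$ followers finish the proof. $\square$

*Proof of the lower bounds in Theorems 1.1–1.3.* Since $b=O(\tau)$, Lemma 2.3 shows that every guru loses all of her first

$$N=\left\lfloor2^{\alpha k-\theta r_0-C\tau}\right\rfloor$$

followers with probability at least $1/2$, for a suitable constant $C$. By averaging, this holds for some fixed $U$, which is an $(n,k,1)$-space by Lemma 2.1. Thus $L\ge N$.

For Theorem 1.1, substitute $\alpha=\theta=1/2$. For Theorem 1.2, note also that $\tau=O(k/\log n)$ in the stated range. For Theorem 1.3, note that $\tau=o(k)$. $\square$

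### 2.4. Truthful Gurus

A truthful guru can move away from the uniform forecast only when she has reason to believe that she has made a dependent selection.

*Proof of Theorem 1.4.* Use the prior $\mu$, and put $t_0=\lfloor R\rfloor+2$. We may assume $t_0\le k$, since otherwise the claimed number of followers is zero for large $C$.

Stop the run after $N$ followers, or as soon as some follower is still present after his $t_0$th staircase round. Let $E$ be the event that a dependent selection occurs before the run stops. At most $t_0$ staircase coordinates are selected for each follower, so Claim 2.2 and Lemma 2.2 give

$$\Pr[E]\le N\,2^{t_0-k+4}.$$

In the real run, let $M_s$ be the conditional probability of $E$ given the guru's information at the time of her $s$th forecast. This information includes her coins and her current selection. The sequence $(M_s)$ is a martingale with mean $\Pr[E]$.

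Consider a staircase round. Given her information and any $U$ for which the current selection is not dependent, the selected bit is uniform. Her truthful forecast $P$ therefore satisfies $|P(x)-1/2|\le M_s/2$ for both values of $x$.

Since $g$ is differentiable at $1/2$, there is a constant $c>0$ such that $|p-1/2|\le c/k$ implies $g(p)\le-1+1/k$. Suppose that $M_s\le2c/k$ throughout the run. Then a follower who takes part in $t_0$ staircase rounds is left with retention at most

$$R-t_0+t_0/k\le R-t_0+1<0.$$

As $t_0\le m$, all $N$ followers are lost. By Doob's maximal inequality, the supposition fails with probability at most

$$\frac{k}{2c}\Pr[E]=O\big(kN\,2^{r_0+\lambda b-k}\big).$$

For $N=\lfloor2^{k-r_0-C\tau}/k\rfloor$ and large $C$, this is at most $1/2$. $\square$

## 3. Upper Bounds

In this section we prove the upper bounds in Theorems 1.1–1.3. The guru first learns $U$ exactly, and we count every follower used for this purpose as lost. She then follows an optimal ordering. Since $r(U)\le r_0$, she retains all later followers.

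**Preliminaries** A *sampler* for $I\subseteq[n]$ with *yield* $\rho$ is a strategy for one follower that reveals $u|_I$ when it succeeds. Its success must be independent of $u$ and have probability at least $\rho$.

A successful sample is uniform in $U|_I$. By a union bound over hyperplanes, $k+s$ such samples fail to span $U|_I$ with probability at most $2^{-s}$. So the guru can determine $U|_I$ with this error probability, using at most $(k+s)/\rho$ followers in expectation.

### 3.1. Learning by Bluffing

**Lemma 3.1.** *If the guru has a sampler of yield $\rho$ for every set of size at most $k+1$, then with probability at least $5/6$ she learns $U$ using $O(n^2/\rho)$ followers.*

*Proof.* Start with $I=\emptyset$. For $i=1,\dots,n$, determine $U|_{I\cup\{i\}}$ with error probability at most $1/(12n)$. If the rank increases, add $i$ to $I$. Otherwise record coordinate $i$ as a linear function of the coordinates in $I$.

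The set $I$ stays independent, so $|I|\le k$. Except with probability $1/12$, the recorded functions describe $U$. The expected number of followers is $O(n(k+\log n)/\rho)$, and by Markov's inequality it is exceeded twelvefold with probability at most $1/12$. $\square$

**Lemma 3.2.** *For $\mathcal S_{\rm bin}$ and followers whose retention is at least an integer $R'\in[0,k]$, every set of size at most $k+1$ has a sampler of yield $2^{-(k-R')/2-1}$.*

*Proof.* Put $a=\lceil(k+1-R')/2\rceil$. For each of the first $a$ coordinates, toss a fair coin and forecast its outcome with certainty. All these forecasts are correct with probability at least $2^{-a}$, independently of $u$. If coordinates remain, the retention is then at least $R'+a\ge k+1-a$, which pays for uniform forecasts on all of them. $\square$

Taking $R'=r_0$ in these two lemmas completes the proof of Theorem 1.1. For a general rule, it can be better to bluff with partial confidence.

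**Lemma 3.3.** *Fix a regular rule and $\varepsilon\in(0,1)$. For large $k$, every set of size at most $k+1$ has a sampler of yield $2^{-(\alpha+3\varepsilon)k-1}$.*

*Proof.* It suffices to treat $k+1$ rounds. By (1.3), there is a finitely supported $\mathbf p$ with $\mathbb E[V(\mathbf p)]\ge0$ and $\mathbb E[1-h(\mathbf p)]\le\alpha+\varepsilon$. Put $p_t=1$ for $t\le\lceil\varepsilon k\rceil$, and let the later $p_t$ be independent copies of $\mathbf p$.

In round $t$ the guru tosses a fair coin and assigns probability $p_t$ to its outcome. Let $\xi_t$ indicate that the coin matches the follower's bit. The $\xi_t$ are independent fair bits, independent of $u$ and of the $p_t$. The sampler succeeds if the follower is never lost, an event determined by the pairs $(p_t,\xi_t)$.

Now consider the tilted distribution in which $\xi_t=1$ with probability $p_t$. Under it, the first $\lceil\varepsilon k\rceil$ rounds earn at least $\lambda\varepsilon k$. The later scores are bounded, independent and identically distributed, with nonnegative mean. By Kolmogorov's inequality, the sampler succeeds with tilted probability $1-o(1)$.

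The log-likelihood ratio of the tilted distribution to the true one is $\lceil\varepsilon k\rceil$ plus a sum of at most $k$ terms. Under the tilted distribution these terms are independent and bounded, with mean at most $\alpha+\varepsilon$. By Chebyshev's inequality, the log-likelihood ratio is at most $(\alpha+3\varepsilon)k$ with tilted probability $1-o(1)$.

Both events hold with tilted probability at least $1/2$, and hence with true probability at least $2^{-(\alpha+3\varepsilon)k-1}$. $\square$

Since $n=2^{o(k)}$ and $\varepsilon$ is arbitrary, Lemmas 3.1 and 3.3 complete the proof of Theorem 1.3.

### 3.2. Searching for Credit

We return to $\mathcal S_{\rm bin}$ and prove Theorem 1.2. The plan is to find a set of negative deficit through which every follower can be led, and to begin bluffing only after that set.

The deficit (1.2) is submodular, and changes by $\pm1$ when a coordinate is added. Write $S\to T$ if $T$ can be obtained from $S$ by adding one coordinate at a time, so that all sets on the path, including both ends, have deficit at most $r$. The promise $r(U)\le r$ says that $\emptyset\to[n]$. The next lemma is the uncrossing argument credited in Section 1.5.

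**Lemma 3.4** (Commitment)**.** *Suppose that $S\to T$, and that $W$ minimizes $f$ among the sets between $S$ and $T$. Then $S\to W$. Moreover, whenever $S\to Y$, we have $W\to W\cup Y$ and $f(W\cup Y)\le f(Y)$.*

*Proof.* If $X$ is on the path from $S$ to $T$, then $X\cup W$ lies between $S$ and $T$. Hence

$$f(X\cap W)\le f(X)+f(W)-f(X\cup W)\le f(X),$$

and the sets $X\cap W$ form a path from $S$ to $W$. If $X$ is on the path from $S$ to $Y$, then $X\cap W$ lies between $S$ and $T$. In the same way $f(X\cup W)\le f(X)$, and the sets $X\cup W$ form a path from $W$ to $W\cup Y$. $\square$

Suppose the guru knows $U|_S$ and a path $\emptyset\to S$. She can lead any follower along this path and then see one more coordinate $i$. This is a sampler of yield 1 for $S\cup\{i\}$. We call the determination of $U|_{S\cup\{i\}}$ in this way a *probe*.

**Lemma 3.5.** *Let $r(U)\le r$, $n\ge2$, and let $\beta\ge1$ be an integer. After at most $2\beta n^{2(r+\beta)}$ error-free probes, the guru either knows $U$, or knows a set $S$ with $f(S)\le-\beta$, together with $U|_S$ and a path $\emptyset\to S$.*

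*Proof.* If she ever probes $[n]$, she knows $U$ and halts. Assume this does not happen.

We define a recursive procedure $\mathrm{Descend}(S)$, which either fails or returns a set $T$ with $S\to T$ and $f(T)<f(S)$, along with the path and $U|_T$. Put $\ell=f(S)$. For each $i\notin S$ in turn:

1. Probe $S\cup\{i\}$. If its deficit is $\ell-1$, return it.
2. Otherwise, if $\ell+1\le r$, call $\mathrm{Descend}(S\cup\{i\})$.
3. If this call returns a set $T$, then $f(T)\le\ell$. Use $U|_T$ to find a minimizer $W$ of $f$ between $S$ and $T$. If $f(W)<\ell$, return $W$, with the path from Lemma 3.4. Otherwise $T$ itself is a minimizer and $f(T)=\ell$. In that case replace $S$ by $T$ and restart the loop.

The procedure fails if a pass through the loop ends with no return and no restart.

Call $S$ *promising* if $S\to Y$ for some $Y$ with $Y=[n]$ or $f(Y)<f(S)$. We show by induction on $r-\ell$ that the procedure does not fail on a promising set. By Lemma 3.4, a restart keeps $S$ promising. Suppose a pass fails, and let $i$ be the first coordinate on the path from $S$ to $Y$. If $S\cup\{i\}$ has deficit $\ell-1$, step 1 returns. Otherwise it has deficit $\ell+1\le r$ and is promising. By induction the recursive call returns a set, so step 3 returns or restarts. Both cases contradict the failure of the pass.

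Each restart enlarges $S$. So a call makes at most $n^2$ probes of its own and at most $n^2$ recursive calls. In total it makes at most $n^2+n^4+\dots+n^{2(r-\ell+1)}\le2n^{2(r-\ell+1)}$ probes.

Now start from $S=\emptyset$. While $f(S)>-\beta$, compute $T=\mathrm{Descend}(S)$ and replace $S$ by a minimizer of $f$ between $S$ and $T$. By Lemma 3.4, the invariant $\emptyset\to S\to[n]$ is preserved, so these calls do not fail. Each iteration lowers $f(S)$. There are at most $\beta$ iterations, each with $\ell\ge1-\beta$. $\square$

**Remark 3.1.** *Lemma 3.5 explains the repeated bit in Section 2.2. Spaces in which no set of deficit $-\beta$ can be reached are learned with $n^{O(r+\beta)}$ followers. For small $r$, any exponentially hard family must offer the guru substantial credit.*

*Proof of the upper bound in Theorem 1.2.* Take $\beta=\lfloor k/(20\log n)\rfloor\ge r$. Lemma 3.5 uses at most $2\beta\,2^{k/5}$ probes. With $O(k)$ followers per probe, all of them are correct with probability at least $5/6$.

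If the guru does not yet know $U$, she leads each further follower through the set $S$. This leaves him with retention at least $r_0+\beta$. To sample a set $I$, she then applies Lemma 3.2 to $I\setminus S$. By Lemma 3.1, with overall probability at least $2/3$ she learns $U$ using

$$O\big(k^22^{k/5}\big)+O\big(n^2\,2^{(k-r_0-\beta)/2}\big)$$

followers. The second term dominates, because $(k-r_0-\beta)/2\ge k/5$. Finally $\log n\le k^{1/3}=o(\beta)$, so the logarithm of the total is at most $(k-r_0)/2-\Omega(k/\log n)$. $\square$

## 4. Hardness of Computing Retention Complexity

In this section we prove Theorem 1.5. We replace each vector of a minimum distance instance by a large block, so that one short dependency saves a large amount of retention. A repeated bit then turns this additive gap into a multiplicative one.

**Preliminaries** Vardy [Var97] proved that the following problem is NP-complete: given binary vectors $h_1,\dots,h_N$ and an integer $w$, decide whether some nonempty set of at most $w$ of them sums to zero. We may assume that the $h_i$ are nonzero, that $1\le w\le N$, and that $N$ is large.

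We also use the following standard estimate. For a uniformly random $s\times t$ binary matrix and an integer $\nu\ge1$,

$$\Pr[\text{rank}\le\min(s,t)-\nu]\le4\cdot2^{-\nu^2}. \tag{4.1}$$

Indeed, for $s\le t$ there are at most $4\cdot2^{\nu(s-\nu)}$ subspaces of dimension $\nu$ in $\mathbb F_2^s$, and each lies in the left kernel with probability $2^{-\nu t}$.

*Proof of Theorem 1.5.* Put $m=N^{\max(4,\lceil2/\varepsilon\rceil)}$ and $K=wm$. Choose independent uniform vectors $a_{ij}\in\mathbb F_2^m$ for $i\in[N]$ and $j\in[m]$. Choose also a uniform linear map $A$ from the space containing the tensors $h_i\otimes a_{ij}$ to $\mathbb F_2^K$.

Let $U'$ be the row space of the matrix with columns $A(h_i\otimes a_{ij})$. The columns with a given $i$ form *block $i$*. Let $U$ be the direct sum of $U'$ and a repetition code of length $b=K-m+1$. Its length satisfies $m\le n\le2Nm$. With probability $1-o(1)$, no coordinate is constant.

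*Completeness.* Suppose some $w$ of the $h_i$ are dependent. Their blocks contain $K$ coordinates and have rank at most $K-m$. Order $U'$ with these blocks first. The deficit of a set is its rank minus its nullity. A prefix inside these blocks has rank at most $K-m$. A longer prefix has rank at most $K$ and nullity at least $m$. So all deficits are at most $K-m$. Disclosing the repeated bit beforehand adds $2-b=1-(K-m)$, and therefore $r(U)=1$.

*Soundness.* Suppose every $w$ of the $h_i$ are independent. We claim that, with probability $1-o(1)$, every set $S$ of $K$ coordinates of $U'$ has rank at least $K-m/8$.

Fix $S$, and list its elements block by block. Temporarily replace the vector $a_{ij}$ of the $t$th element by the unit vector with index $t \bmod m$. Each unit vector is used exactly $w$ times. These uses lie in distinct blocks, because a block has only $m$ elements. The resulting $K$ tensors are therefore independent.

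Now restore the random vectors, one block at a time, and put $\nu=\lceil2\sqrt{Nm}\rceil$. Suppose block $i$ has $s$ elements in $S$. Let $t$ be the dimension of $h_i\otimes\mathbb F_2^m$ modulo the span of the current tensors of $S$ in the other blocks. Before the change, block $i$ adds at most $\min(s,t)$ to the rank. Afterwards it adds the rank of a uniform $s\times t$ matrix. By (4.1), the rank falls by $\nu$ or more with probability at most $4\cdot2^{-\nu^2}$. The same bound holds when $A$ is applied at the end, since the tensors span at most $K$ dimensions.

A union bound over these $N+1$ steps and at most $2^{Nm}$ sets $S$ has total $o(1)$. The loss in rank is at most $(N+1)\nu\le m/8$, because $m\ge N^4$ and $N$ is large. This proves the claim.

Every ordering of $U$ has a prefix containing exactly $K$ coordinates of $U'$. They contribute at least $2(K-m/8)-K=K-m/4$ to its deficit, and the repeated bit contributes at least $1-b=m-K$. Hence $r(U)\ge3m/4$. Since $n/(3m/4)\le3N\le m^{\varepsilon}\le n^\varepsilon$, we obtain $r(U)\ge n^{1-\varepsilon}$.

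The reduction runs in polynomial time, so a distinguishing algorithm would place NP in BPP. $\square$

## Appendices

### A. The Exponent of a Regular Rule

*Proof of Claim 2.1.* By (2.1), $V$ is convex. It is symmetric about $1/2$, with $V(1/2)=-1$ and $V(1)=\lambda$.

Let $\mathbf p$ equal 1 with probability $1/(1+\lambda)$, and $1/2$ otherwise. Then $\mathbb E[V(\mathbf p)]=0$, so $\alpha\le1/(1+\lambda)$.

Convexity gives $V(p)\le-1+(1+\lambda)(2p-1)$ on $[1/2,1]$. Every $\mathbf p$ allowed in (1.3) therefore has mean at least $p^*=\frac12+\frac1{2(1+\lambda)}$. By Jensen's inequality, $\alpha\ge1-h(p^*)>0$.

For $v\le\lambda$, let $\varphi(v)$ be the infimum in (1.3) under the constraint $\mathbb E[V(\mathbf p)]\ge v$. This function is finite and nondecreasing. It is convex because random variables can be mixed. It thus has a subgradient $\theta\ge0$ at the interior point $0$, and

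$$1-h(p)\ge\varphi(V(p))\ge\alpha+\theta V(p) \tag{A.1}$$

for $p\in[1/2,1]$. By symmetry, (A.1) holds for all $p\in[0,1]$. Taking $p=1/2$ shows that $\theta\ge\alpha>0$.

Given $q$, put $a_0=2^{\theta g(q)}$ and $a_1=2^{\theta g(1-q)}$, which are not both zero. With $p=a_0/(a_0+a_1)$, inequalities (2.1) and (A.1) give

$$\log(a_0+a_1)=p\log a_0+(1-p)\log a_1+h(p)\le\theta V(p)+h(p)\le1-\alpha.$$

This is the required inequality. For $\mathcal S_{\rm bin}$ we have $2^{g(q)/2}=\sqrt2\,q$, so it holds with equality for $\theta=\alpha=1/2$. $\square$
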